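\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\eu}{\mathbin{\exists\mathcal U}}
\newcommand{\au}{\mathbin{\forall\mathcal U}}
\newcommand{\ue}{\mathbin{\mathcal U\exists}}
\newcommand{\ua}{\mathbin{\mathcal U\forall}}
\newcommand{\Lg}{\mathcal L}
\newcommand{\La}{\mathcal L_{\forall}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\SP}[1]{\Sigma_{#1}^{\mathrm P}}
\newcommand{\PP}[1]{\Pi_{#1}^{\mathrm P}}
\newcommand{\lab}[1]{\mathsf{#1}}

\title{\bf Minimal Kripke Structures for Next-Free Synchronization Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The logic CTL+Sync extends CTL with operators that compare different paths at the same position. We ask how small a finite Kripke structure can be made without changing the Next-free formulas of CTL+Sync that it satisfies. For CTL, one state for each class of indistinguishable states is enough. We show that with synchronization there is no computable bound: for structures with $n$ classes, the worst-case size of a smallest equivalent structure is $\BB(2^{\Theta(n)})$, where $\BB$ is the busy beaver function. We show that indistinguishability, which was known to be NP-hard, is $\PP3$-complete, and that minimization is $\SP4$-complete. Without the existential synchronized Until, the two problems are $\PP2$-complete and $\SP3$-complete. In all the lower bounds the number of atomic propositions is unbounded. Finally, we characterize the states that can replace each other in every context. One state for each class of this finer relation is always enough, and the gain over the bisimulation quotient can be arbitrarily large.
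\end{abstract}

\section{Introduction}

A standard way to speed up model checking is to replace the system by a smaller one that satisfies the same formulas. For the classical logics of computation trees this is well understood. Two states of a finite Kripke structure satisfy the same CTL formulas if and only if they are bisimilar, and the same formulas without the Next operator if and only if they are stuttering bisimilar~\cite{BCG88}. Both relations are computable in polynomial time~\cite{PT87,GV90}. In both cases a smallest equivalent structure has one state for each reachable class.

Synchronization properties require that several executions do something after the same number of steps. Chatterjee and Doyen~\cite{CD16} express them in the logic CTL+Sync, where a temporal quantifier may precede the path quantifier. For example, $F\forall q$ says that at some depth of the computation tree all nodes satisfy $q$. The logic has since been studied over one-counter automata~\cite{AAB23}, and a related synchronous semantics appears in team logics~\cite{KMV15}.

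With the Next operator, CTL+Sync distinguishes exactly the states that are not bisimilar. Without it, the indistinguishability relation is new: it lies strictly between bisimulation and stuttering bisimulation, and it is NP-hard to decide~\cite[Section~5]{CD16}. Because of this hardness, Chatterjee and Doyen suggest reducing the state space by bisimulation. A natural question is what could be gained if cost were no obstacle: \emph{how small can a Kripke structure be made without changing its Next-free synchronization properties?} To our knowledge the question has not been considered.

The expected answer, one state for each class, fails already on a structure with five states (Remark~\ref{rmk:quotient}). Two indistinguishable states may differ in their timing, and a common ancestor can observe the difference. Thus the problem is to determine how much information can be hidden inside the classes.

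\paragraph*{Contributions}
All results concern finite structures and the logic without Next. The set of atomic propositions is not fixed in advance.

We show that an arbitrary halting computation can be hidden. Let $f(n)$ be the least number such that every structure with at most $n$ classes is equivalent to one with at most $f(n)$ states. Then $f(n)$ lies between $\BB(2^{\Omega(n)})$ and $\BB(2^{O(n)})$, so it has no computable bound (Theorem~\ref{thm:size}). The lower bound uses structures with a single branching state. The closest result we know is due to Grohe~\cite{Gro97}: for first-order logic with $k\geq3$ variables, the size of a smallest equivalent finite structure is not computably bounded in the number of types. We obtain this phenomenon for a bisimulation-invariant temporal logic, by a construction based on timing.

We then determine the complexity of state-space reduction (Theorem~\ref{thm:complexity}). Deciding whether two states are indistinguishable is $\PP3$-complete, which improves the NP-hardness result of~\cite[Theorem~7]{CD16}. Deciding whether a structure is equivalent to one of a given size is $\SP4$-complete, that is, complete for the fourth level of the polynomial hierarchy. If the universal Until is the only synchronization operator, both problems are complete for the level below. For comparison, minimization is $\SP2$-complete for DNF formulas~\cite{Uma01} and PSPACE-complete for nondeterministic automata~\cite{JR93}. Minimal quotients for simulation equivalences are studied in~\cite{CW26}.

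In Section~\ref{sec:congruence} we identify a relation under which states can be merged. Two states can replace each other in every context if and only if, for every two positions, their paths visit the same pairs of classes at those positions. One state for each class of this relation is always enough, and it can have three classes where bisimulation has arbitrarily many (Theorem~\ref{thm:congruence}).

\section{CTL + Synchronization without Next}

A \emph{Kripke structure} $K=\langle T,\Pi,\pi,R\rangle$ has a finite set $T$ of states, a finite set $\Pi$ of propositions, a labeling $\pi:T\to2^\Pi$, and a transition relation $R$ in which every state has a successor. Propositions outside $\Pi$ are false everywhere. A \emph{path} is an infinite sequence $t_0t_1\dots$ with $(t_j,t_{j+1})\in R$ for all $j$, and we say that it is in $t_j$ at \emph{time} $j$. States of different structures are compared in the disjoint union.

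\subsection{Syntax and semantics}

We write $\Lg$ for CTL+Sync without Next. Its formulas are
\[
\varphi::=p\mid\lnot\varphi\mid\varphi\lor\varphi\mid\varphi\eu\varphi\mid\varphi\au\varphi\mid\varphi\ua\varphi\mid\varphi\ue\varphi ,
\]
and $\La$ is the fragment without $\ue$. It is convenient to define the four operators on sets $A,B\subseteq T$, and to identify a formula with the set of states that satisfy it.
\begin{itemize}
\item $t\models A\eu B$ (resp.\ $t\models A\au B$) if some (resp.\ every) path from $t$ is in $B$ at some time, and in $A$ at all earlier times.
\item $t\models A\ua B$ if there is $k\geq0$ such that every path from $t$ is in $B$ at time $k$, and in $A$ at all times $j<k$.
\item $t\models A\ue B$ if $t\in B$, or if there is $k\geq1$ such that for each $0\leq j<k$ some path from $t$ is in $A$ at time $j$ and in $B$ at time $k$. Such a path \emph{covers} $j$.
\end{itemize}
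In the last two cases $k$ is a \emph{witness}. This is the semantics of~\cite{CD16}, with the case $k=0$ made explicit. We use the abbreviations $\exists F$, $\forall F$, $\exists G$, $\forall G$ of CTL, and $F\forall\varphi$ stands for $\lab{true}\ua\varphi$.

Given $K$, $t$, $A$ and $B$, the two CTL operators can be evaluated in polynomial time, deciding $t\models A\ua B$ is in NP, and deciding $t\models A\ue B$ is in $\SP2$~\cite[proof of Theorem~1]{CD16}.

\subsection{Indistinguishability}

Two states are \emph{indistinguishable}, written $t\equiv t'$, if they satisfy the same formulas of $\Lg$. A \emph{class} is a class of $\equiv$. Two structures with designated initial states are \emph{equivalent} if these states are indistinguishable. The same notions are defined for $\La$. Bisimilar states are indistinguishable~\cite[Theorem~6]{CD16}.

\begin{remark}\label{rmk:quotient}
Consider the structure with initial state $t$ and transitions $t\to u$, $t\to u'$, and $u'\to u\to v\to w\to w$. The states $t,u,u',v,w$ are labeled by $r,p,p,q,o$ respectively. There are four classes, since $u\equiv u'$. An equivalent structure with four states has one state for each label. The formulas $r\au p$, $\forall G(p\to p\au q)$, $\forall G(q\to q\au o)$ and $\forall G(o\to\forall G\,o)$ force it to be the single path $rpqo^\omega$. This path satisfies $F\forall q$, and $t$ does not. Hence five states are necessary.
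\end{remark}

A partition of $T$ is \emph{stable} if the states of a block have the same labeling, and each of the four operators, applied to unions of blocks, yields a union of blocks. The next lemma is the usual argument of partition refinement.

\begin{lemma}\label{lem:stable}
The classes form the coarsest stable partition. Each class is defined by a formula with polynomially many distinct subformulas. The same holds for $\La$ if $\ue$ is omitted from the definition of stability.
\end{lemma}

\begin{proof}
In a stable partition every formula defines a union of blocks, by induction on the formula. Hence every block is contained in a class. Conversely, start with the partition given by the labeling. While some operator, applied to unions of blocks, yields a set that is not a union of blocks, split the blocks by this set. There are fewer than $|T|$ rounds. Each round keeps all blocks definable at the cost of $O(|T|)$ new subformulas. The final partition is stable and has definable blocks, so these are the classes.
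\end{proof}

Fix a partition. The \emph{trace} of a path is its sequence of blocks. Its \emph{reduced trace} is obtained by deleting consecutive repetitions, and is finite if the path eventually stays in one block. Let $L_k(t)$ be the set of blocks that the paths from $t$ visit at time $k$. For $j\leq k$, let $S_{j,k}(t)$ be the set of pairs $(C,D)$ of blocks such that some path from $t$ is in $C$ at time $j$ and in $D$ at time $k$. The following is immediate from the semantics.

\begin{remark}\label{rmk:depends}
For unions of blocks $A,B$, the truth at $t$ of $A\eu B$ and $A\au B$ depends only on the reduced traces from $t$. The truth of $A\ua B$ depends only on the sets $L_k(t)$, and that of $A\ue B$ only on the sets $S_{j,k}(t)$.
\end{remark}

Our lower bounds use structures in which every state satisfies exactly one proposition, called its \emph{label}. For these structures we use the partition by labels. A \emph{branch} is a finite sequence of states leading into a cycle, in which each state has one successor. Thus it represents an ultimately periodic sequence of labels. A \emph{fan} consists of a nonempty set of disjoint branches and an initial state, the \emph{root}, with a transition to the first state of each branch. The root has the reserved label $\lab{root}$. We say that a branch \emph{shows} a label at time $j\geq1$, counting time from the root. A family of branches is \emph{uniform} if for every label $x$ in it there is a label $x^+\neq x$ such that, in all branches, every maximal run of $x$ is finite and is followed by $x^+$.

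\begin{lemma}\label{lem:fans}
In a uniform family, states with the same label are indistinguishable. Let $t,t'$ be the roots of two fans over the family, with $L_1(t)=L_1(t')$. If they agree on $A\ua B$ for all sets $A,B$ of labels, then they are indistinguishable in $\La$. If they also agree on all $A\ue B$, then $t\equiv t'$.
\end{lemma}

\begin{proof}
A state of a branch has a single path, so the four operators coincide there, and the reduced trace of this path is determined by the label of the state. The two roots have the same reduced traces. By Remark~\ref{rmk:depends} and the hypotheses, the partition by labels is stable.
\end{proof}

\section{Size of Equivalent Structures}

Let $\BB(m)$ be the largest number of steps made by a halting Turing machine with $m$ states and two symbols, started on a blank tape. This function eventually exceeds every computable function~\cite{Rad62}. Recall that $f(n)$ is the least number such that every Kripke structure with at most $n$ classes, over any set of propositions, is equivalent to one with at most $f(n)$ states.

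\begin{theorem}\label{thm:size}
There are constants $c,d>0$ such that, for all sufficiently large $n$,
\[
\BB(\lfloor2^{cn}\rfloor)\;\leq\;f(n)\;\leq\;\BB(\lceil2^{dn}\rceil).
\]
\end{theorem}

We use machines with four counters, numbered $0,\dots,3$, and instructions numbered from $0$. Each instruction $p$ increments or decrements one counter. Control then passes to the instruction $\mathit{next}(p,Z)$, where $Z$ is the set of counters that are now zero. The run starts at instruction $0$ with all counters zero. A machine is \emph{cyclic} if its run never decrements a zero counter, increments every counter at some point, and returns to the initial configuration.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
{\bf Upper bound}.
Number the classes of $K$. The \emph{table} of $K$ gives the initial class and, for each operator and all unions $A,B$ of classes, the classes in which the operator holds. It has $O(n4^n)$ bits. A \emph{realization} of the table is a finite graph without dead ends, whose vertices carry class numbers, such that the initial number occurs and each vertex satisfies exactly what the table prescribes for its number. There is a realization, namely $K$. Given any realization, label each vertex as the class with its number. The numbers then define a stable partition of the union with $K$, so we obtain a structure equivalent to $K$.

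A Turing machine with $2^{O(n)}$ states can write down the table and then run a fixed program that enumerates graphs until it finds a realization. It halts, and its running time is at least the number of vertices of the graph found.

{\bf Lower bound}.
A Turing machine with $m$ states is simulated by $O(m)$ instructions on three counters, two of which store the halves of the tape~\cite{Min67}. We increment the fourth counter at each simulated step, and whenever the simulation needs a pure test or jump. When the Turing machine halts, we increment each counter once, empty all counters, and restart. This gives a cyclic machine with $O(m)$ instructions in which a counter reaches $\BB(m)$. By Lemma~\ref{lem:machine} below, $f(n)\geq\BB(m)$ for some $n=O(\log m)$. The bound follows since $f$ is nondecreasing.
\end{proof}

The lower bound rests on the following lemma. The run of the machine is stored only in the timing of the branches, so that there are few classes. An equivalent structure may have a different timing, and may branch below the root. We therefore use a handshake protocol, in the style of delay-insensitive circuits, that is correct under all such changes.

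\begin{lemma}\label{lem:machine}
Given a cyclic machine with $m\geq2$ instructions and largest counter value $M$, there is a fan $K$ with $O(\log m)$ classes such that every structure equivalent to $K$ has at least $M$ states.
\end{lemma}

\begin{proof}
{\bf The branches}.
Each branch has a \emph{kind}, and its labels are pairs of this kind and a \emph{value}. In a formula, a value stands for the disjunction of the labels with that value. All branches show the values $s_1$ and $s_2$ at times $1$ and $2$. The other values are called \emph{late}. There are two sorts of branches.
\begin{itemize}
\item The \emph{wires} are a clock, a master, one flag for each counter, and two registers $P,Q$ of $\lceil\log_2m\rceil$ wires each. Every wire has a \emph{left} and a \emph{right} copy, which show the same values. Every copy has a kind of its own.
\item There are $M$ \emph{tokens} for each counter. The tokens of one counter share their kind. All tokens count as right branches.
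\end{itemize}
After $s_1s_2$, the sequences of values are as follows, up to repetitions.
\begin{center}
\begin{tabular}{ll}
clock & $(c_3\,c_0\,c_1\,c_2)^\omega$\\
master & $\lab{wait}\ \lab{setup}\ \lab{ready}\ (0\,1\,2\,3\,4\,5)^\omega$\\
flag & $(\lab{no}\ \lab{yes})^\omega$\\
register wire & $\lab{wait}\ (0\,1\,2\,3\,4\,5)^\omega$\\
token & $\lab{wait}\ \lab{pre}\ \lab{name}\ \lab{post}\ \lab{ready}\ (0\,1\,2\,3\,4\,5)^\omega$
\end{tabular}
\end{center}
The values $0,\dots,5$ are \emph{phases}. The phases $0$ and $3$ are \emph{steady}, and encode the bits $0$ and $1$. A register whose wires are steady holds the number of an instruction. The value of a counter is the number of its tokens in phase $3$.

{\bf The timing}.
The clock shows $c_{j\bmod4}$ at each time $j\geq3$. The tokens are numbered $5,\dots,4M+4$. Token $j$ belongs to counter $j\bmod4$, and shows $\lab{pre}$, $\lab{name}$ and $\lab{post}$ exactly at times $j-1$, $j$ and $j+1$. The master shows $\lab{setup}$ exactly at times $5,\dots,4M+4$. At time $4M+7$ the master, the register wires and the tokens enter phase $0$.

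From then on, each round of the master through its six phases executes one instruction $p$. Phases $3$ and $5$ of the master last nine steps, and the others last one step. During these phases the following happens, and tokens and register wires move only as stated.
\begin{enumerate}
\item[0.] Both registers hold $p$.
\item[1.] One token of the counter addressed by $p$ moves from phase $0$ to $1$ for an increment, or from phase $3$ to $4$ for a decrement.
\item[2.] This token advances by one phase.
\item[3.] In the first step the token advances again and becomes steady. Each wire of $Q$ advances by six or nine phases, one per step, so that $Q$ comes to hold $\mathit{next}(p,Z)$.
\item[4.] The flags of the counters in $Z$ show $\lab{yes}$. In all other cases the late value of a flag is $\lab{no}$.
\item[5.] Each wire of $P$ advances by six or nine phases, so that $P$ comes to equal $Q$.
\end{enumerate}
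In phase $1$ we choose the eligible token that has waited longest, breaking ties by number. The schedule has finite memory, so every branch is ultimately periodic. As the machine is cyclic, every token moves infinitely often and every flag shows $\lab{yes}$ infinitely often. Hence the branches form a uniform family with $O(\log m)$ labels. By Lemma~\ref{lem:fans}, the fan $K$ has $O(\log m)$ classes.

{\bf Properties of an equivalent structure}.
Let $K'$ be equivalent to $K$, with all states reachable. Paths and times refer to the initial state. We first establish three facts.

$(a)$ \emph{Every state of $K'$ has exactly one label, and $K'$ has the same reduced traces as $K$. All paths enter $s_1$ simultaneously, enter $s_2$ simultaneously, and become late simultaneously.} Indeed, $K'$ inherits from $K$ the propositional invariants, the formulas $\exists F\,x$ and $\forall G(x\to x\au x^+)$ for all labels $x\neq\lab{root}$, and the formulas
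\[
\lab{root}\ua s_1,\qquad(\lab{root}\lor s_1)\ua s_2,\qquad(\lab{root}\lor s_1\lor s_2)\ua\lab{late}.
\]
In particular every path has a kind, and every kind occurs.

$(b)$ \emph{If a late left label $x$ and a late right label $y$ occur at a common time in $K'$, then they do so in $K$.} Let $\alpha$ hold everywhere except at the right labels with value $s_1$ and the left labels with value $s_2$. By $(a)$, the two paths that show $x$ and $y$ cover all earlier times, so $K'$ satisfies $\alpha\ue(x\lor y)$. Hence so does $K$, with a witness $k\geq3$. In $K$, time $1$ is covered by a left branch, which shows $x$ at time $k$. Time $2$ is covered by a right branch, which shows $y$ at time $k$.

Apply $(b)$ to the two copies of a wire. It follows that at each late time all paths of $K'$ that belong to this wire show the same value. We can therefore speak of the value of a wire in $K'$.

$(c)$ \emph{For every late time $k$ of $K'$ there is a time of $K$ whose labels all occur at time $k$ in $K'$. In particular the wires have the same values at these two times.} This holds because $K'$, and thus $K$, satisfies $F\forall L$, where $L$ is the set of labels at time $k$ in $K'$.

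{\bf Recovering the tokens}.
Let $N_j$ be the set of paths of $K'$ that show $\lab{name}$ at time $j$, and call the nonempty sets $N_j$ \emph{groups}. By $(b)$, a token path of counter $i$ shows $\lab{pre}$, $\lab{name}$ and $\lab{post}$ only while the clock shows $c_{i-1}$, $c_i$ and $c_{i+1}$ respectively (indices modulo $4$). So the interval on which it shows $\lab{name}$ is a maximal interval on which the clock shows $c_i$. Hence the groups partition the token paths, and each group belongs to a single counter.

A path in $N_j$ visits distinct states at times $0,\dots,j$. Otherwise it could loop forever without showing $\lab{post}$, contrary to $(a)$. Thus $j$ is smaller than the number of states of $K'$, and $K'$ has at least as many states as groups. It remains to show that there are at least $M$ groups.

Let $k$ be a time at which the master is in phase $1$. Let $D_k$ be the set of token paths that are in phase $1$ or $4$ at time $k$. We claim that \emph{$D_k$ is a group}.

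First let $\beta$ hold at the token labels with phase $1$ or $4$. At any time at most one branch of $K$ satisfies $\beta$, and this branch has shown $\lab{name}$ before. So $\lnot\lab{name}\ue\beta$ is false in $K$, and hence in $K'$. As $k$ is not a witness, there is $j$ with $D_k\subseteq N_j$.

Now let $\alpha'$ hold at the root, at the value $\lab{name}$, and at the master labels other than $\lab{setup}$. Let $\beta'$ hold at the master labels with phase $1$ and at the steady token labels. We show that $\alpha'\ue\beta'$ is false in $K$. Only the master can cover time $1$, so at a witness the master is in phase $1$. Then some token $i$ is not steady, and time $i$ is not covered. Hence the formula is false in $K'$, and some $j'<k$ is not covered there. Since the master satisfies $\beta'$ at time $k$, it shows $\lab{setup}$ at time $j'$. By $(c)$, $N_{j'}$ is nonempty. No path of $N_{j'}$ is steady at time $k$, so $N_{j'}\subseteq D_k$ by $(b)$. We have $\emptyset\neq N_{j'}\subseteq D_k\subseteq N_j$, and the claim follows because distinct groups are disjoint.

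{\bf Recovering the run}.
We show by induction that at the start of the $r$th round of the master in $K'$:
\begin{itemize}
\item $P$ holds the $r$th instruction $p$ executed by the machine;
\item all paths of a group are in the same steady phase;
\item the value of each counter is the number of its groups in phase $3$.
\end{itemize}
By $(b)$, token paths and register wires show a phase exactly when the master does. So they all enter phase $0$ together, which gives the case $r=1$.

Consider a round. A path that is steady at two consecutive times does not change its phase. By $(c)$, $P$ is steady while the master is in phases $0,\dots,4$, so it holds $p$ throughout these phases. By $(b)$, a token path can be in phase $1$ or $4$ only while the master is in phase $1$, and in phase $2$ or $5$ only while the master is in phase $2$. Let $k$ be the last time of the master's phase $1$. It follows that the token paths outside $D_k$ keep their phase until the next round, and that those in $D_k$ are in the opposite steady phase from the master's phase $3$ on. Thus exactly one group changes its bit. By $(c)$, some path of $D_k$ has the counter and the phase prescribed by $p$. So this change is the operation of $p$.

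While the master is in phase $4$, a flag showing $\lab{yes}$ implies by $(b)$ that no path of its counter is in phase $3$. A flag showing $\lab{no}$ implies by $(c)$ that some path of its counter is in phase $3$. So the flags give the correct set $Z$, and $Q$ holds $\mathit{next}(p,Z)$ by $(c)$. Again by $(c)$, $Q$ is steady during the master's phases $4$, $5$ and $0$, and $P=Q$ in phase $0$. This completes the induction.

Some counter reaches $M$, so there are at least $M$ groups.
\end{proof}

\section{Complexity of State-Space Reduction}

The \emph{indistinguishability problem} asks, given a Kripke structure and two states, whether they are indistinguishable. The \emph{minimization problem} asks, given a Kripke structure with an initial state and a number $N$, whether some equivalent structure has at most $N$ states. The propositions are part of the input, and reductions are polynomial-time many-one.

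\begin{theorem}\label{thm:complexity}
For $\Lg$, the indistinguishability problem is $\PP3$-complete and the minimization problem is $\SP4$-complete. For $\La$, they are $\PP2$-complete and $\SP3$-complete respectively.
\end{theorem}

The proof uses an intermediate problem, called \emph{selection}. Its input is a uniform family of branches whose first labels, the \emph{entries}, occur only at time $1$, together with a subfamily $\mathcal H$ that uses all labels of the family, and a fan over the family with root $t$. The question is whether some fan over $\mathcal H$ has a root indistinguishable from $t$.

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
{\bf Upper bounds}.
By Lemma~\ref{lem:stable}, distinguishable states are separated by a formula of polynomial size when represented as a circuit. We guess the circuit and evaluate its gates in all states, using an oracle in $\SP2$ for $\Lg$ and in NP for $\La$. So indistinguishability is in $\PP3$ and $\PP2$ respectively. For minimization, we accept if $N\geq|T|$. Otherwise we guess a structure with at most $N$ states over the same propositions, and test equivalence.

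{\bf Lower bounds}.
Lemma~\ref{lem:rigid} reduces selection to minimization. Lemmas~\ref{lem:hard} and~\ref{lem:hardA} give the hardness of selection and of indistinguishability.
\end{proof}

In the minimization problem the smaller structure is arbitrary. To control it, we add states that observe the exact timing of every branch in $\mathcal H$.

\begin{lemma}\label{lem:rigid}
For both $\Lg$ and $\La$, selection reduces to minimization.
\end{lemma}

\begin{proof}
Let $H$ be the union of the branches of $\mathcal H$, in which states with the same trace are merged, and let $h$ be its number of states. Every state of $H$ has one successor. The traces of distinct states differ within the first $h$ letters, since the partition by prefixes of growing length is strictly refined until it stops changing. The structure $K$ consists of $H$, a separate copy of the given fan with root $t$, and the following states, each with a fresh label of its own:
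\begin{itemize}
\item $h+1$ \emph{rulers}, each a chain $r_0\to\dots\to r_{h+1}$ with a self-loop on $r_{h+1}$;
\item for each state $s$ of $H$ and each ruler, a \emph{probe} whose successors are $s$ and the first state of the ruler;
\item an initial state, the \emph{hub}, with transitions to all states, itself included.
\end{itemize}
These new states and $t$ are called \emph{marked}. Let $N$ be $h$ plus the number of marked states.

Suppose that a fan over $\mathcal H$ has a root indistinguishable from $t$. Obtain $K'$ from $K$ by replacing the given fan with a single root that leads to the corresponding entry states of $H$. Then $K'$ has $N$ states. By Lemma~\ref{lem:fans}, the states other than the hubs fall into the same classes in $K$ and $K'$. Add one block for the two hubs. Let $A,B$ be unions of blocks. The only nontrivial case at the hubs is that they lie in $A$ and not in $B$. Then $A\au B$ and $A\ua B$ fail at both hubs because of the self-loops, while $A\eu B$ and $A\ue B$ hold at either hub exactly when $B\neq\emptyset$. So the partition is stable, and $K'$ is equivalent to $K$.

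Conversely, let $K'$ be equivalent to $K$, with at most $N$ states, all reachable. By the operators $\forall G$ and $\exists F$, a formula that holds in all (or some) states of $K$ holds in all (or some) states of $K'$. So the label of each marked state occurs in $K'$, and every state with this label is indistinguishable from the marked state. Beyond one state for each of these labels, $K'$ has at most $h$ states. Hence there is a ruler each of whose labels occurs exactly once. The formulas $r_k\au r_{k+1}$ and $\forall G\,r_{h+1}$ force the transitions from these states to be the same as in $K$.

Let $s$ be a state of $H$ with trace $\lambda_0\lambda_1\dots$, and let $p$ be the label of the probe for $s$ and this ruler. The probe satisfies $\forall F\lnot p$, so $K'$ has a state labeled $p$ with no successor labeled $p$. This state satisfies $p\eu r_0$ and $p\eu\lambda_0$. So its successors include $r_0$ and a state $s'$ labeled $\lambda_0$, from which only labels of $H$ are reachable. It also satisfies $F\forall(r_k\lor\lambda_k)$ for each $k\leq h$, and the ruler forces the witness to be $k+1$. Therefore all traces from $s'$ begin with $\lambda_0\dots\lambda_h$.

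The $h$ states $s'$ obtained in this way are distinct. Together with one state for each marked label, they exhaust $K'$. A successor of $s'$ is thus some $u'$, and its traces begin with $\lambda_1\dots\lambda_h$, so $u$ is the successor of $s$. Hence the states $s'$ form a copy of $H$. The unique state labeled $\lab{root}$ is indistinguishable from $t$. It satisfies $\lab{root}\au E$, where $E$ is the set of entries, so all its successors are entry states of this copy. It is therefore bisimilar to the root of a fan over $\mathcal H$.
\end{proof}

We reduce from quantified Boolean formulas~\cite{Sto76,Wra76}. Truth of $\exists W\forall X\exists Y\forall Z\,\psi$ with $\psi$ in 3DNF is $\SP4$-complete, and it is $\PP3$-complete when $W=\emptyset$. Truth of $\exists W\forall X\exists Y\,\psi$ with $\psi$ in 3CNF is $\SP3$-complete, and it is $\PP2$-complete when $W=\emptyset$.

As in~\cite{SM73,CD16}, numbers encode assignments. We give the variables $x$ distinct primes $p_x$, using the first primes, which have polynomial magnitude. For $n\geq1$, let $\nu_n(x)=1$ if $p_x$ divides $n$, and $\nu_n(x)=0$ otherwise. Two further devices come from~\cite[Lemma~2]{CD16}: a time that only one branch can cover, and a witness that is large because all primes in some set divide it. The new difficulty is to make two fans agree on \emph{all} formulas.

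\begin{lemma}\label{lem:hard}
For $\Lg$, selection is $\SP4$-hard and indistinguishability is $\PP3$-hard.
\end{lemma}

\begin{proof}
Consider $\exists W\forall X\exists Y\forall Z\,\psi$ with $\psi$ in 3DNF, and let $V=W\cup X\cup Z$. The four quantifiers will correspond to the choice of the branches, of a formula $A\ue B$, of its witness, and of a time to be covered.

{\bf Construction}.
We name the times $1,2,\dots$ in order. First come
\[
\lab{entry},\quad\lab{idle},\quad u_0,\quad u_1,\quad g_w\ (w\in W),
\]
and then, for each $n=1,2,\dots$, a round
\[
\lab{on},\quad\lab{check}_x\ (x\in V),\quad\lab{query}_n,\quad\lab{off},\quad\lab{target}_n.
\]
A \emph{slot} is the set of times with one name, ignoring the index $n$. The slots $u_0$, $u_1$, $g_w$, $\lab{query}$ and $\lab{target}$ are \emph{free}. The pairs of slots $\{u_s,g_w\}$ and $\{\lab{query},\lab{target}\}$ are \emph{critical}. There are three sorts of branches.
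\begin{itemize}
\item The \emph{clock} shows the name of the current slot, except that it shows one label $u$ in both $u_0$ and $u_1$, and one label $\lab{goal}$ in both $\lab{off}$ and $\lab{target}$.
\item The \emph{variable branch} of $x\in V$ has entry $e_x$. It then shows $a_x$ in the slot $\lab{check}_x$ and at the times $\lab{target}_n$ with $\nu_n(x)=1$, and it shows $b_x$ otherwise.
\item A \emph{main branch} is given by a set $P$ of times in free slots. It has entry $e$. It then shows $a$ in the slot $\lab{on}$ and at the times in $P$, and it shows $b$ otherwise.
\end{itemize}
For each term $c$ of $\psi$, let $c'$ be the conjunction of its literals over $W\cup Z$, and $c''$ that of its literals over $X\cup Y$. We use the main branches
\begin{align*}
P_c&=\{\lab{query}_n\mid\nu_n\models c'\}\cup\{\lab{target}_n\mid\nu_n\models c''\},\\
P_{w,s}&=\{u_s,g_w\}\cup\{\lab{query}_n\mid\nu_n(w)\neq s\}\cup\lab{target}\qquad(w\in W,\ s\in\{0,1\}),\\
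P_\top&=\lab{query}\cup\lab{target}.
\end{align*}
We also use the following main branches as \emph{padding}: all unions of zero, one or two free slots other than a critical pair, and the sets $P\cap\lab{query}$ and $P\cap\lab{target}$ for each $P$ listed above. The family is uniform. Each branch depends on at most three primes, so the family has polynomial size.

Let $\mathcal C$ consist of the clock, the variable branches, the branches $P_c$ and the padding. Let $\mathcal H$ consist of $\mathcal C$ and all $P_{w,s}$. For $\omega:W\to\{0,1\}$, let $t_\omega$ be the root of the fan with $\mathcal C$ and the branches $P_{w,\omega(w)}$. Let $t_\top$ be the root of the fan with $\mathcal C$, the branches $P_{w,0}$, and $P_\top$. Call $\omega$ \emph{good} if it satisfies $\forall X\exists Y\forall Z\,\psi$. We prove:
\begin{enumerate}
\item[$(i)$] if $\omega$ is good, then $t_\omega\equiv t_\top$;
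\item[$(ii)$] if some fan over $\mathcal H$ has a root $t'\equiv t_\top$, then some $\omega$ is good.
\end{enumerate}
This gives the hardness of selection. For $W=\emptyset$ there is only one $\omega$, and it is good if and only if $t_\omega\equiv t_\top$. This gives the hardness of indistinguishability.

{\bf Proof of $(i)$}.
Consider the pairs of labels that main branches show at times $1\leq j<k$. If $j$ and $k$ lie in one slot, each such pair is also shown by the padding. If they lie in different slots, the padding shows all pairs that respect the fixed labels of the non-free slots, with the sole exception of $(a,a)$ on a critical pair of slots. Hence $t_\omega$ and $t_\top$ have the same sets $L_k$, and their sets $S_{j,k}$ can differ only by $(a,a)$, on a critical pair of slots.

By Lemma~\ref{lem:fans} it suffices to show, for sets $A,B$ of labels, that if $A\ue B$ has a witness $k\geq1$ in one fan, then it has a witness in the other. If $k$ lies outside the slots $g_w$, $\lab{query}$ and $\lab{target}$, no earlier time forms a critical pair with it, and $k$ is a witness in both fans. Three cases remain.

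Let $k=g_w$. In each fan, the sets $S_{u_0,k}$ and $S_{u_1,k}$ differ only by $(a,a)$, which belongs to exactly one of them. So the two fans have the same sets $S_{j,k}$ up to exchanging $u_0$ and $u_1$, and $k$ is a witness in both.

Let $k=\lab{query}_n$, and put $k'=\lab{query}_1$. For $j<k'$ we have $S_{j,k'}=S_{j,k}$, and this set is the same in the two fans. So $k'$ is a witness in both.

Let $k=\lab{target}_n$. Then $S_{j,k}(t_\omega)\subseteq S_{j,k}(t_\top)$, with equality unless $j\in\lab{query}$. So we may assume that $k$ is a witness for $t_\top$. Consider a branch that covers the time $k-1$, which lies in $\lab{off}$. If it is a variable branch, it also covers all query times. If it is a main branch, then $b\in A$, and one of the padding branches $\emptyset$ and $\lab{target}$ covers all query times. In both cases $k$ is a witness for $t_\omega$.

Otherwise the branch is the clock, so $\lab{goal}\in A\cap B$. As $\omega$ is good, we can choose $n'$ such that $\nu_{n'}$ agrees with $\nu_n$ on $V$, and $\forall Z\,\psi$ holds when $W$ is assigned by $\omega$ and $X\cup Y$ by $\nu_{n'}$. We check that $k'=\lab{target}_{n'}$ is a witness for $t_\omega$. Note that the clock and the variable branches show the same labels at $k'$ as at $k$. In particular $L_{k'}=L_k$, so time $0$ is covered. Let $1\leq j<k'$.
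\begin{itemize}
\item If $j$ lies in $\lab{off}$ or $\lab{target}$, the clock covers it.
\item If $j=\lab{query}_z$, then $(a,a)\in S_{j,k'}(t_\omega)$. Indeed, if $\nu_z(w)\neq\omega(w)$ for some $w\in W$, then $P_{w,\omega(w)}$ shows this pair. Otherwise some term $c$ has $\nu_z\models c'$ and $\nu_{n'}\models c''$, and $P_c$ shows it. Hence $S_{j,k'}(t_\omega)=S_{\lab{query}_1,k}(t_\top)$, and $j$ is covered.
\item In the other cases, let $j_0<k$ be the first time in the slot of $j$. Then $S_{j,k'}(t_\omega)=S_{j_0,k}(t_\top)$, and $j$ is covered.
\end{itemize}

{\bf Proof of $(ii)$}.
The fan of $t'$ contains the clock, since $t'\models\exists F\,\lab{goal}$. Let $A$ consist of $\lab{root}$, $a$, and the clock labels other than $u$. For $w\in W$, consider $A\ue\{a,g_w\}$ in a fan that contains the clock. No witness is smaller than $2$, and only the clock can cover time $1$, so the only possible witness is $g_w$. Then time $u_s$ can be covered only by $P_{w,s}$, and the clock covers the other times. So the formula holds exactly when both $P_{w,0}$ and $P_{w,1}$ are present. It is false at $t_\top$, and thus at $t'$. Hence there is $\omega$ such that all branches of $t'$ are branches of $t_\omega$.

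We show that $\omega$ is good. Take any assignment $\xi$ of $X$, and extend it by the value $1$ on $W\cup Z$. Let $A'$ consist of $\lab{root}$, $a$, all $a_x$, and the clock labels other than $\lab{query}$ and the $\lab{check}_x$. Let $B'$ consist of $\lab{goal}$, $a$, and, for each $x\in V$, the label $a_x$ if $\xi(x)=1$ and $b_x$ otherwise. Then $t_\top\models A'\ue B'$, with witness $\lab{target}_n$ for any $n$ such that $\nu_n$ extends $\xi$. Indeed, the variable branches cover the check times, $P_\top$ covers the query times, and the clock covers the rest. So $t'$ satisfies this formula. So does $t_\omega$, which has all the branches of $t'$.

Let $k\geq2$ be a witness for $t_\omega$. Only the clock can cover time $1$, so $k$ lies in $\lab{off}$ or $\lab{target}$. A query time can be covered only by a main branch that shows $(a,a)$, so $k=\lab{target}_n$ for some $n$. The slot $\lab{check}_x$ can be covered only by the branch of $x$, so $\nu_n$ extends $\xi$. In particular $n\geq\prod_{x\in W\cup Z}p_x$. Hence for every assignment $\zeta$ of $Z$ there is $z\leq n$ such that $\nu_z$ extends $\omega$ and $\zeta$. Neither the padding nor the branches $P_{w,\omega(w)}$ show $(a,a)$ at the times $\lab{query}_z$ and $k$. So some $P_c$ does, and the term $c$ is true under $\omega$, $\xi$, $\zeta$ and the restriction of $\nu_n$ to $Y$. As $n$ does not depend on $\zeta$, this shows that $\omega$ is good.
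\end{proof}

\begin{lemma}\label{lem:hardA}
For $\La$, selection is $\SP3$-hard and indistinguishability is $\PP2$-hard.
\end{lemma}

\begin{proof}
Consider $\exists W\forall X\exists Y\,\psi$ with $\psi$ in 3CNF. After the entry time come rounds $n=1,2,\dots$ of three times each. The family $\mathcal H$ is as follows.
\begin{center}
\begin{tabular}{l|c|ccl}
branch & entry & $\lab{on}$ & $\lab{off}$ & $\lab{target}_n$\\ \hline
for $x\in X$ & $e_x$ & $a_x$ & $b_x$ & $a_x$ if $\nu_n(x)=1$, else $b_x$\\
for a clause $c$ & $e_c$ & $a$ & $b$ & $b$ if $\nu_n\models c$, else $a$\\
for $(w,s)\in W\times\{0,1\}$ & $e_w$ & $a$ & $b$ & $b$ if $\nu_n(w)=s$, else $a$\\
one more & $e$ & $b$ & $a$ & $b$
\end{tabular}
\end{center}
For $\omega:W\to\{0,1\}$, the fan with root $t_\omega$ has all these branches except those for $(w,1-\omega(w))$. The fan with root $t_\top$ is obtained from it by changing $a$ into $b$ at all target times, and does not depend on $\omega$. All these branches form a uniform family. The sets $L_k$ of the two fans are equal, except that at $\lab{target}_n$ the set for $t_\omega$ also contains $a$, unless $\nu_n$ extends $\omega$ and satisfies $\psi$.

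Suppose that $\omega$ satisfies $\forall X\exists Y\,\psi$. Then each set $L_k(t_\top)$ equals some set $L_{k'}(t_\omega)$. A witness of $A\ua B$ for $t_\omega$ is one for $t_\top$. Conversely, let $k$ be a witness for $t_\top$. If $k<\lab{target}_1$, it is a witness for $t_\omega$. Otherwise $A$ contains all labels, since all occur before $\lab{target}_1$, and then $k'$ is a witness for $t_\omega$. By Lemma~\ref{lem:fans} the two roots are indistinguishable in $\La$.

Now suppose that a fan over $\mathcal H$ has a root indistinguishable from $t_\top$. It has all the entries, so it contains all branches of some $t_\omega$. Given an assignment $\xi$ of $X$, let $B$ consist of $b$ and, for each $x\in X$, the label $a_x$ if $\xi(x)=1$ and $b_x$ otherwise. The formula $F\forall B$ holds at $t_\top$, hence at this root, and hence at $t_\omega$. Its witness must be a time $\lab{target}_n$ such that $\nu_n$ extends $\omega$ and $\xi$ and satisfies $\psi$. So $\omega$ satisfies $\forall X\exists Y\,\psi$. Both claims follow as in Lemma~\ref{lem:hard}.
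\end{proof}

\section{A Sound Reduction}\label{sec:congruence}

In Remark~\ref{rmk:quotient}, the states $u$ and $u'$ are indistinguishable, but one cannot replace the other below $t$. We now determine when such a replacement is always possible. A \emph{context} $G$ is a Kripke structure, over any propositions, in which some transitions lead to a hole. For a state $t$ of $K$, the structure $G[t]$ is the disjoint union of $G$ and $K$ with these transitions redirected to $t$.

In this section, traces and the sets $S_{j,k}$ refer to the partition of $K$ into classes. Define
\[
t\approx t'\quad\text{if}\quad S_{j,k}(t)=S_{j,k}(t')\text{ for all }0\leq j\leq k.
\]
Taking $j=k=0$ shows that $t\approx t'$ implies $t\equiv t'$.

\begin{theorem}\label{thm:congruence}
The relation $\approx$ has the following properties.
\begin{enumerate}
\item $t\approx t'$ if and only if, for every context $G$ and every state $g$ of $G$, the copies of $g$ in $G[t]$ and $G[t']$ are indistinguishable.
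\item Every Kripke structure is equivalent to a structure with one state for each of its $\approx$-classes.
\item Bisimilar states are related by $\approx$. For every $n\geq1$ there is a structure with three $\approx$-classes and $n+2$ bisimulation classes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\chi_C$ be a formula that defines the class $C$ in $K$. Write $C\to D$ if $C\neq D$ and some transition leads from $C$ to $D$. Then all states of $C$ satisfy $\chi_C\eu\chi_D$. Call $C$ \emph{divergent} if some path stays in $C$ forever. Then all states of $C$ satisfy $\exists G\,\chi_C$. Hence the reduced traces from any state of $C$ are exactly the $\to$-sequences from $C$ that are infinite or end in a divergent class.

{\bf Contexts}.
Let $t\approx t'$. Partition the union of $G[t]$ and $G[t']$, with one block for the two copies of each state of $G$, and one block for the two copies of each class of $K$. The copies of $g$ have the same reduced traces. They also have the same sets of pairs at times $j\leq k$. Indeed, the paths that enter the hole at a time $d\leq j$ contribute $S_{j-d,k-d}(t)$ in one structure and $S_{j-d,k-d}(t')$ in the other. For $j<d\leq k$ their contribution is determined by $L_{k-d}(t)=L_{k-d}(t')$, and the remaining paths stay in $G$ up to time $k$. By Remark~\ref{rmk:depends} the partition is stable.

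Conversely, let $t\not\approx t'$. As $S_{j,j+1}$ determines $S_{j,j}$, some pair $(C,D)$ belongs to exactly one of $S_{j,k}(t)$ and $S_{j,k}(t')$, with $j<k$. Take a context in which $g$ has two successors. One leads to the hole in one more step, and the other starts a branch. We use fresh propositions $p,q,r$. Let $r$ hold in all states of the context. Let $p$ hold in $g$, and on the branch except at time $j+2$. Let $q$ hold only on the branch at time $k+2$. Consider at $g$ the formula
\[
\bigl(p\lor(\lnot r\land\chi_C)\bigr)\ue\bigl(q\lor(\lnot r\land\chi_D)\bigr).
\]
No witness is smaller than $2$, and only the branch can cover time $1$. So the only possible witness is $k+2$, and the branch then covers all times except $j+2$. Thus the formula holds in $G[t]$ exactly when $(C,D)\in S_{j,k}(t)$, and likewise for $t'$.

{\bf Merging states}.
The plain quotient could create a loop inside a class that is not divergent, so we select the transitions. The \emph{rank} of a state is the supremum of the lengths of the finite paths from it that stay in its class. It is infinite exactly in the divergent classes. The rank of an $\approx$-class $X$ is the least rank of its states, and the states of $X$ with this rank are \emph{low}. Let $\bar K$ have the $\approx$-classes as states, with the inherited labeling and initial state. It has a transition from $X$ to $Y$ if some low state of $X$ has a successor in $Y$. Put each $X$ in one block with the class that contains it.

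For $t\in X$ we have $L_k(X)=L_k(t)$ and $S_{j,k}(X)=S_{j,k}(t)$. This follows by induction on $k$ from the identities
\[
L_{k+1}(t)=\bigcup_{(t,u)\in R}L_k(u),\qquad S_{j+1,k+1}(t)=\bigcup_{(t,u)\in R}S_{j,k}(u),\qquad S_{0,k}(t)=L_0(t)\times L_k(t),
\]
since these sets are the same for all states of $X$.

We check that $X$ also has the same reduced traces as $t$. Every transition of $\bar K$ stays in a block or follows $\to$. In a divergent class all states are low, so all transitions from it are kept. In a class $C$ that is not divergent, every transition of $\bar K$ inside the block decreases the rank, so no path stays there forever. If moreover $C\to D$, each low state of $C$ satisfies $\chi_C\eu\chi_D$ and so has a successor in $C\cup D$. By induction on the rank, each $X\subseteq C$ can then reach $D$ through $C$. So the reduced traces from $X$ are the sequences described at the start of the proof. By Remark~\ref{rmk:depends} the partition of the union of $K$ and $\bar K$ is stable, and the two structures are equivalent.

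{\bf Comparison with bisimulation}.
The paths from bisimilar states match, time by time, in bisimilar and hence indistinguishable states. So bisimilar states are related by $\approx$.

For the separation, take states $s_1,\dots,s_n,u$ labeled $p$ and a state $v$ labeled $q$. The transitions are $s_i\to s_{i+1}$ for $i<n$, $s_i\to u$ for all $i$, $u\to u$, $u\to v$ and $v\to v$. Every state labeled $p$ can reach $v$ and can also avoid it forever, so the partition by labels is stable. The traces from each $s_i$ are $p^\omega$ and the words $p^dq^\omega$ with $d\geq2$. Hence the $\approx$-classes are $\{s_1,\dots,s_n\}$, $\{u\}$ and $\{v\}$. The states $s_i$ are pairwise not bisimilar, because the longest path from $s_i$ through states with no successor labeled $q$ has $n-i$ transitions.
\end{proof}

\section{Conclusion}

For CTL+Sync without Next, the number of classes of indistinguishable states gives no computable bound on the size of a smallest equivalent structure. Minimization is nevertheless decidable, and it is complete for the fourth level of the polynomial hierarchy. The relation $\approx$ supports a sound reduction that can be much stronger than bisimulation.

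Several questions remain open. Our lower bounds use an unbounded number of propositions, and we do not know whether they hold for a single one. The proof of Lemma~\ref{lem:machine} relies on the operator $\ue$, and we leave open the growth of the function that corresponds to $f$ for $\La$. Finally, we give no efficient algorithm for $\approx$. It would be useful to find polynomial-time computable relations between bisimulation and $\approx$.

\begin{thebibliography}{99}

\bibitem{AAB23}
S.~Almagor, D.~Assa, and U.~Boker.
Synchronized CTL over one-counter automata.
In \emph{Proc.\ of FSTTCS}, 2023. arXiv:2308.03308.

\bibitem{BCG88}
M.~C. Browne, E.~M. Clarke, and O.~Grumberg.
Characterizing finite Kripke structures in propositional temporal logic.
\emph{Theoretical Computer Science}, 59:115--131, 1988.

\bibitem{CD16}
K.~Chatterjee and L.~Doyen.
Computation tree logic for synchronization properties.
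In \emph{Proc.\ of ICALP}, LIPIcs 55, pages 98:1--98:14, 2016. Statement numbers refer to arXiv:1604.06384.

\bibitem{CW26}
E.~Costa Martins and T.~Willemse.
Minimal and canonical quotients for simulation equivalences.
arXiv:2606.21450, 2026.

\bibitem{Gro97}
M.~Grohe.
Large finite structures with few $L^k$-types.
In \emph{Proc.\ of LICS}, pages 216--227, 1997.

\bibitem{GV90}
J.~F. Groote and F.~Vaandrager.
An efficient algorithm for branching bisimulation and stuttering equivalence.
In \emph{Proc.\ of ICALP}, LNCS 443, pages 626--638, 1990.

\bibitem{JR93}
T.~Jiang and B.~Ravikumar.
Minimal NFA problems are hard.
\emph{SIAM Journal on Computing}, 22(6):1117--1141, 1993.

\bibitem{KMV15}
A.~Krebs, A.~Meier, and J.~Virtema.
A team based variant of CTL.
In \emph{Proc.\ of TIME}, 2015. arXiv:1505.01964.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

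\bibitem{PT87}
R.~Paige and R.~E. Tarjan.
Three partition refinement algorithms.
\emph{SIAM Journal on Computing}, 16(6):973--989, 1987.

\bibitem{Rad62}
T.~Rad\'o.
On non-computable functions.
\emph{Bell System Technical Journal}, 41(3):877--884, 1962.

\bibitem{Sto76}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proc.\ of STOC}, pages 1--9, 1973.

\bibitem{Uma01}
C.~Umans.
The minimum equivalent DNF problem and shortest implicants.
\emph{Journal of Computer and System Sciences}, 63(4):597--611, 2001.

\bibitem{Wra76}
C.~Wrathall.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):23--33, 1976.

\end{thebibliography}

\end{document}
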